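# One Retraining per Factor: The Cost of Forecast Confidence Intervals for Machine Learning in Asset Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liao, Ma, Neuhierl and Schilling (2024) propose two forecast confidence intervals for neural network predictions of expected returns. Both avoid retraining the network. We determine how far such shortcuts can go, under the standard learning with errors hardness assumption. We consider panels with a known number $K$ of latent factors, possibly weak, in which the fully trained fits obey first-order expansions. A procedure may run any polynomial-time computation on the data, the weights of the trained network, and the weights of $B$ networks fully retrained on wild bootstrap samples. Among valid intervals, the smallest worst-case ratio of expected length to oracle length is infinite for $B=0$, equals the Student-$t_B$ constant for $1\le B<K$, and equals one for $B\ge K$. In a worst-case example with strong, observed factors, every standard error computed in polynomial time without retraining is asymptotically independent of the true one.

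## 1 Introduction

Liao, Ma, Neuhierl and Schilling (2024), henceforth LMNS, show that the error of a pooled machine learning forecast is driven by common factor shocks. They propose two inexpensive forecast confidence intervals (FCIs). The "easier ML" method borrows the standard error of a spline or Fourier regression. The $k$-step bootstrap updates the trained network for a few epochs on each resampled panel.

Their theory covers less than these methods are meant to deliver. Their Theorem 2 rests on an assumption that the simple basis approximates the expected return function, although networks are most useful when it does not. Their Theorem 3 drops that requirement, but applies to fully retrained networks. Can either theorem be extended to every case in which the fully trained bootstrap works? If not, how much retraining is needed?

We answer both questions, assuming that the learning with errors (LWE) problem is hard. We allow any polynomial-time procedure, with full access to the data and to all network weights, and we count the fully retrained bootstrap networks it receives. Let this number be $B$, and let $K$ be the known number of latent factors. In the worst case over designs in which the fits obey first-order expansions, there are three regimes.

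1. With $B=0$, an interval has either coverage arbitrarily close to zero or length arbitrarily large relative to the oracle interval, which knows the standard error. This covers both LMNS methods, with any polynomial number of basis functions or epochs.
2. With $1\le B<K$, nothing improves on the Student interval computed from the $B+1$ point forecasts alone.
3. With $B\ge K$, a simple regression attains the oracle length.

With five factors, for example, valid 95% intervals based on one, two, three and four retrainings are in the worst case at least 5.17, 1.95, 1.50 and 1.33 times as long as the oracle interval. The fifth retraining removes the excess entirely.

The lower bounds use Gaussian shocks, i.i.d. characteristics, and exact least squares over a ReLU class that meets the LMNS complexity bound. The fully trained bootstrap is valid there, so the obstacle is computational. The exact constants come from an example with one weak factor. A second example shows that the threshold $B=K$ for consistent standard errors persists when all factors are strong and observed.

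### Related Literature

The model and the pooled estimator follow Gu et al. (2020), Fan et al. (2022) and LMNS. The $k$-step bootstrap is due to Davidson and MacKinnon (1999) and Andrews (2002). Recent positive results include rates for pooled networks under cross-sectional dependence (Barendse and Cheng, 2026) and inference for random-weight sieves (Ballarin et al., 2026).

The closest work concerns inference from few model runs. Lam (2022) introduces the Student interval based on $B$ bootstrap replications. He and Lam (2024) prove that it is shortest among homogeneous, asymptotically unbiased intervals that use only the scalar outputs of the runs. Their bound does not apply to either LMNS method, since both use the data and the fitted network. We remove the black-box restriction and impose neither homogeneity nor unbiasedness. In factor panels the Student constant then survives, as a minimax value, exactly when $B<K$. We know of no earlier lower bound on interval length for general procedures that see both the data and the trained weights.

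Klivans and Sherstov (2009) and Song et al. (2021) use lattice problems to show that *training* is hard, the latter for a single periodic neuron. In our problem the trained network is supplied, so we must also control what it gives away. Goldwasser et al. (2022) and Feischl et al. (2025) prove hardness given the weights for other tasks, namely detecting backdoors and numerical computation.

We borrow several tools. Our characteristics are a secret-key variant of inner-product functional encryption (Abdalla et al., 2015; Agrawal et al., 2016). The new point is that pooled least squares issues the keys, one per training run. The ReLU triangle wave is from Telgarsky (2016). Our upper bound combines Fama and MacBeth (1973) regressions with the randomized range-finding idea surveyed by Halko et al. (2011).

## 2 Background and Intuition

### 2.1 Pooled Machine Learning with a Retraining Budget

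Excess returns satisfy

$$y_{i,t}=g(x_{i,t-1})+g_\beta(x_{i,t-1})'v_t+u_{i,t},\qquad i\le N,\ t\le T,\tag{2.1}$$

where the factor shock $v_t\in\mathbb R^K$ has mean zero and identity covariance. Pooled least squares gives a network $\widehat g$ and residuals $\widehat e_{i,t}$. The target and its forecast are

$$z=\sum_iw_ig(x_{i,T}),\qquad \widehat z=\sum_iw_i\widehat g(x_{i,T}).$$

A *retraining* is one fully trained replication of the LMNS bootstrap. It draws i.i.d. multipliers $\eta^b_t\sim\mathcal N(0,1)$ and fits a network $\widehat g^{*b}$ to the returns $\widehat g(x_{i,t-1})+\eta_t^b\widehat e_{i,t}$. Its forecast is $\widehat z^{*b}$. Put

$$\bar v=\frac1T\sum_tv_t,\qquad \bar v^b=\frac1T\sum_t\eta_t^b(v_t-\bar v),$$

and define remainders $r_0,r_1,\dots$ by

$$\widehat g=g+g_\beta'\bar v+r_0,\qquad \widehat g^{*b}=\widehat g+g_\beta'\bar v^b+r_b.\tag{2.2}$$

A *design* is a sequence, indexed by $T$, of models, portfolios and training rules. It is *regular* if it satisfies Assumption 1 in the appendix, which mainly requires the remainders to be negligible. Then (2.2) is the form that the LMNS expansion takes when the learner can reproduce the loadings. In a regular design the fully trained bootstrap is valid, and the forecast standard error is

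$$\mathrm{SE}=|\beta_w|/\sqrt T,\qquad \beta_w=\sum_iw_ig_\beta(x_{i,T}).$$

A *$B$-procedure* is a randomized polynomial-time algorithm. It receives $K$, the characteristics, returns, portfolio weights and multipliers, and the architecture and weights of $\widehat g,\widehat g^{*1},\dots,\widehat g^{*B}$. Both $B$ and $K$ are fixed as $T\to\infty$.

Fix $\alpha\in(0,1)$ and let $c_\alpha$ be the normal $1-\alpha/2$ quantile. An interval $I$ is *valid* on a design $\mathcal D$ if $\liminf_TP(z\in I)\ge1-\alpha$. Its relative length is

$$\mathrm{Len}(I,\mathcal D)=\lim_{M\to\infty}\limsup_{T\to\infty}\ \mathbb E\min\Big\{\frac{|I|}{2c_\alpha\mathrm{SE}},M\Big\}.$$

The truncation prevents events of vanishing probability from driving the lower bounds. We study

$$\mathrm{Price}(B,K)=\inf_I\sup_{\mathcal D}\mathrm{Len}(I,\mathcal D).$$

The supremum is over regular $K$-factor designs. The infimum is over $B$-procedures valid on all of them.

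### 2.2 What a Trained Network Reveals

The model contains $K+1$ unknown functions: $g$ and the $K$ loadings. By (2.2), each training run returns one linear combination of them. The $K$ differences $\widehat g^{*b}-\widehat g$ therefore span the loadings, and the standard error can be found by linear regression.

Fewer than $K$ differences miss at least one direction. One might hope to recover it from the weights or the residuals, since every fit contains a trace of every loading. We construct economies in which each network reveals its own linear combination and nothing more.

To obtain the exact constant, we place the portfolio in a small niche of stocks with its own factor. Seen through $B+1\le K$ networks, niche stocks look like ordinary stocks, so their past returns cannot be located in the panel. All that can be learned about their factor is its sample mean and $B$ bootstrap averages. This is Student's problem.

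## 3 The Cost of a Forecast Confidence Interval

### 3.1 Two Intervals

For $B\ge1$, the interval of Lam (2022) is

$$I_{\mathrm{St}}=\widehat z\pm t_{B,1-\alpha/2}\Big\{\frac1B\sum_b(\widehat z^{*b}-\widehat z)^2\Big\}^{1/2}.$$

Its relative length will be

$$\kappa_B=\frac{t_{B,1-\alpha/2}}{c_\alpha}\,\frac{\mathbb E\chi_B}{\sqrt B},$$

where $\chi_B$ is the square root of a $\chi_B^2$ variable. We set $\kappa_0=\infty$.

For $B\ge K$, let $\Phi_t$ be the $N\times K$ matrix with entries $(\widehat g^{*b}-\widehat g)(x_{i,t})$, $b\le K$. With $W=(w_1,\dots,w_N)'$, define

$$\widehat{\mathrm{SE}}^2=\frac1{T^2}\sum_{t=1}^T\Big\{W'\Phi_T(\Phi_{t-1}'\Phi_{t-1})^{-1}\Phi_{t-1}'\widehat e_t\Big\}^2,\qquad I_{\mathrm{span}}=\widehat z\pm c_\alpha\widehat{\mathrm{SE}}.\tag{3.1}$$

This is a period-by-period version of the "easier ML" formula, with $K$ bootstrap differences as the basis.

### 3.2 Two Economies

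Let $D=K+1$ and

$$N=T^2,\qquad n=\lceil T^{1/5}\rceil,\qquad \Delta=1/\lceil T^{7/5}\rceil,\qquad R=T^4.$$

Let $q$ be the least prime above $T^{2D+7}$. The triangle wave $\psi(u)=\operatorname{dist}(u+\tfrac14,\mathbb Z)-\tfrac14$ has period one, and $\psi(u)=u$ for $|u|\le1/4$.

**Characteristics and returns.** Fix $S\in\{0,\dots,q-1\}^{D\times n}$. For each $i$ and each $0\le t\le T$, independently draw

- an exposure vector $\xi\in\mathbb R^D$ with $\mathbb E\xi\xi'=I$, specified below;
- a perturbation $\varepsilon\sim\mathcal N(0,I_D)$;
- a vector $x^{(1)}$ uniform on $\{0,1/q,\dots,(q-1)/q\}^n$.

The characteristics are $x=(x^{(1)},x^{(2)})\in[0,1)^{n+D}$, where

$$\widetilde\xi=\xi+T^{-2}\varepsilon,\qquad x^{(2)}=Sx^{(1)}+\widetilde\xi/R\pmod 1.$$

Applying $\psi$ coordinatewise, set

$$\Xi(x)=R\,\psi(x^{(2)}-Sx^{(1)}),\qquad y_{i,t}=\Xi(x_{i,t-1})'F_t+u_{i,t}.$$

Here $F_t=\mathbb EF_t+\Lambda v_t$, and all $v_t$ and $u_{i,t}$ are independent standard normal. This is (2.1) with $g=\Xi'\mathbb EF_t$ and $g_\beta=\Lambda'\Xi$.

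**Strong designs.** Take $\xi\sim\mathcal N(0,I_D)$ and $F_t=(1,v_t')'$. The portfolio is stock 1.

**Niche designs.** Let $\pi=T^{-8/5}$. Take $\xi=(Z',\iota/\sqrt\pi)'$, with independent $Z\sim\mathcal N(0,I_K)$ and $\iota\sim\mathrm{Bernoulli}(\pi)$, and

$$F_t=(1,\ \rho v_{t,1},\dots,\rho v_{t,K-1},\ \rho\sqrt\pi\,\zeta_t)',\qquad \zeta_t=\mu/\sqrt T+s\,v_{t,K}.$$

The constant $\rho\in(0,1]$ is fixed. The pair $(\mu,s)$ may vary with $T$ in a compact subset of $\mathbb R\times(0,\infty)$. The portfolio weights equally the roughly $T^{2/5}$ stocks with $\iota_{i,T}=1$, and is stock 1 if there are none.

**The networks.** In both economies, training is exact least squares, with a fixed rule for ties, over

$$\mathcal G_0=\big\{h_\theta(x)=\Delta R\,\psi(\theta'x):\ \theta=(k,a),\ k\in\{0,\dots,q-1\}^n,\ a\in\mathbb Z^D,\ |a|_\infty\le T^2\big\}.$$

This class does not depend on $S$. Its members are ReLU networks of width two and depth $O(\log T)$. Indeed, let $\mathsf t(u)=2u_+-4(u-\frac12)_+$. For $m\ge2$ and $|u+\frac14|\le2^{m-2}$,

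$$\psi(u)=\tfrac12\,\mathsf t^{\circ m}\big(\tfrac12+2^{1-m}(u+\tfrac14)\big)-\tfrac14.$$

Since $\log|\mathcal G_0|=O(T^{1/5}\log T)$, the LMNS bound $p(\mathcal G_0)\log(NT)=o(T^{1/2})$ holds with $p$ as in their (A.1). Their Assumption 1 also holds. We prove the expansions (2.2) directly and do not use their approximation conditions.

### 3.3 Theory

The first theorem gives the upper bounds. It needs no computational assumption.

**Theorem 1.** *In every regular $K$-factor design, the following hold.*

*(i) For $B\ge1$, $I_{\mathrm{St}}$ has limiting coverage $1-\alpha$ and relative length $\kappa_B$.*

*(ii) For $B\ge K$, $\widehat{\mathrm{SE}}/\mathrm{SE}\to^P1$. Hence $I_{\mathrm{span}}$ has limiting coverage $1-\alpha$ and relative length one.*

Part (i) is Lam's argument, applied to panels. The next theorem shows that $K$ cannot be lowered in part (ii).

In a strong design, let $\Pi$ be the orthogonal projection onto the span of $\bar v^1,\dots,\bar v^B$. Decompose the forecast variance as

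$$T\,\mathrm{SE}^2=|\Pi\beta_w|^2+H,\qquad H=|(I-\Pi)\beta_w|^2.$$

**Theorem 2 (Hidden variance).** *The strong designs are regular. Suppose Assumption 2 (LWE) holds, $0\le B<K$, and $S$ is drawn uniformly. Let $\widehat\sigma$ be any number computed by a $B$-procedure, which may also observe $v_1,\dots,v_T$. Then for all $c_1,c_2\in\mathbb R$,*

$$P(\widehat\sigma\le c_1,\ H\le c_2)-P(\widehat\sigma\le c_1)\,P(\chi^2_{K-B}\le c_2)\to0.$$

*In particular, no $B$-procedure gives a ratio-consistent estimate of $\mathrm{SE}$ in every strong design.*

For $B=0$, $H$ is the entire variance. The reported standard error of the stock is then asymptotically independent of its true standard error.

A valid interval need not estimate the standard error consistently, so Theorem 2 does not settle how long intervals must be. Our main result does.

**Theorem 3 (The exact price).** *Suppose Assumption 2 holds. For every $K\ge1$ and $\alpha\in(0,1)$,*

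$$\mathrm{Price}(B,K)=\begin{cases}\infty,&B=0,\\ \kappa_B,&1\le B<K,\\ 1,&B\ge K.\end{cases}$$

*The niche designs are regular, and the lower bounds hold even if validity and length are assessed only on them.*

## 4 Implications

### 4.1 "Easier ML" and the $k$-step Bootstrap

Both LMNS methods are $0$-procedures. This remains so with polynomially many efficiently computable basis functions, even if they are chosen from the data or taken from the network's hidden layers. It also remains so with polynomially many epochs and replications. Because Theorem 3 holds at every level $\alpha$, it has the following consequence.

**Corollary 1.** *Under Assumption 2, every interval computed by a $0$-procedure satisfies, over the niche designs,*

$$\inf_{\mathcal D}\liminf_TP(z\in I)=0\qquad\text{or}\qquad\sup_{\mathcal D}\mathrm{Len}(I,\mathcal D)=\infty.$$

This does not contradict the theorems of LMNS. It shows that their condition on the simple basis, and their restriction to full retraining, cannot simply be removed while keeping intervals of the oracle's order.

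There is also a consequence for their uncertainty-averse investor, whose no-holding region is set by the half-width of the FCI. In the setting of Theorem 2 with $B=0$, that half-width is asymptotically independent of the stock's actual forecast uncertainty.

### 4.2 Larger Architectures

The class $\mathcal G_0$ has integer weights in its first layer and fixed weights elsewhere. The same networks are near-minimizers over much richer classes.

**Proposition 1.** *Let $\mathcal G\supseteq\mathcal G_0$, and let $\mathcal H$ be the logarithm of its sup-norm covering number at radius $T^{-3}$. In both economies, each of $\widehat g,\widehat g^{*1},\dots,\widehat g^{*B}$ minimizes its mean squared loss over $\mathcal G$ up to*

$$O_P\big(T^{-14/5}+(1+\mathcal H)T^{-3}\log^4T\big).$$

Under the LMNS complexity bound, $\mathcal H=o(\sqrt T)$ and this tolerance is $o_P(T^{-2})$. An example is the class of fully connected ReLU networks of fixed width and depth $O(\log T)$, with real weights bounded by a power of $T$. It has $O(n)$ weights and is $T^{O(\log T)}$-Lipschitz in them, so $\mathcal H=O(n\log^2T)$. Our lower bounds therefore apply to any procedure that must work whenever such networks are trained to within that tolerance.

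### 4.3 Exact Factor Pricing

Ruling out mispricing saves exactly one retraining, because $\widehat g$ is then itself a combination of the loadings.

**Proposition 2.** *Restrict attention to regular $K$-factor designs in which $g=g_\beta'\lambda_f$ for some vector $\lambda_f$. A valid interval of relative length one exists for $B\ge K-1$. Under Assumption 2, the price is $\kappa_B$ for $0\le B<K-1$.*

## 5 Conclusion

Under LWE, an oracle-length FCI for all regular designs requires one full retraining per latent factor, and that many suffice. Below this threshold, access to the data and the weights does not improve the worst case of the Student interval.

These are worst-case statements. They do not say that the shortcuts fail on actual stock returns. Training is itself hard in our examples, as it must be, since otherwise the full bootstrap would run in polynomial time. We have not treated multipliers chosen adaptively from the data, or exact minimizers over the larger classes of Section 4.2.

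## A Assumptions

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. "With high probability" means with probability tending to one. Let $\beta_t$ be the $N\times K$ matrix with rows $g_\beta(x_{i,t})'$. Let $r_{b,t}$ and $u_t$ be the $N$-vectors with entries $r_b(x_{i,t})$ and $u_{i,t}$.

**Assumption 1 (Regularity).** *There are numbers $\tau_T>0$ with $N\tau_T\to\infty$ such that:*

*(i) The $v_t$ are i.i.d. from a fixed law with mean zero and covariance $I_K$, independently of the characteristics and portfolio weights. Given all of these, the $u_{i,t}$ are independent, with mean zero and uniformly bounded variances.*

*(ii) With high probability, $\mathrm{SE}>0$ and $\beta_t'\beta_t\succeq N\tau_TI$ for all $t<T$.*

*(iii) For each $b\ge0$,*

$$W'r_{b,T}=o_P(\mathrm{SE}),\qquad \max_{t<T}|r_{b,t}|^2=o_P\Big(\frac{N\tau_T}T\Big),\qquad \frac1T\sum_t(r_{b,t-1}'u_t)^2=o_P\Big(\frac{N^2\tau_T^2}T\Big).$$

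For strong factors $\tau_T$ is constant, and the last condition follows from the one before it by Cauchy–Schwarz.

**Assumption 2 (LWE).** *Take $n,q$ as in Section 3.2 and $\varsigma=T^{-2D-6}$. Let $\mathbf s,\mathbf a_1,\mathbf a_2,\dots$ be independent and uniform on $\mathbb Z_q^n$, and let $\epsilon_j$ be independent standard normal. Every family of randomized circuits of size polynomial in $T$ has vanishing advantage in distinguishing polynomially many pairs*

$$(\mathbf a_j,\ \mathbf s'\mathbf a_j/q+\varsigma\epsilon_j\bmod1)$$

*from independent uniform pairs in $\mathbb Z_q^n\times[0,1)$.*

Here $T$, $q$ and $1/\varsigma$ are polynomial in $n$, $q$ is prime, and $\varsigma q\ge\sqrt n$. In this regime Regev (2009) turns an efficient distinguisher into an efficient quantum algorithm that approximates the worst-case lattice problems GapSVP and SIVP within polynomial factors.

As usual, algorithms handle real numbers to polynomially many bits. The simulation in Lemma 2 can be run at that precision with exponentially small error, which we ignore.

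## B Proofs

### B.1 Proof of Theorem 1

Given the factors, the vectors $\sqrt T\bar v^b$ are independent centered normal, with covariance equal to the sample covariance of $v_t$. Hence $\sqrt T(\bar v,\bar v^1,\dots,\bar v^B)$ converges to a matrix of independent standard normals. It is independent of the unit vector $\beta_w/|\beta_w|$. By Assumption 1(iii),

$$\mathrm{SE}^{-1}(\widehat z-z,\ \widehat z^{*1}-\widehat z,\dots,\widehat z^{*B}-\widehat z)\to^d\mathcal N(0,I_{B+1}).$$

This proves (i).

For (ii), let $V=\sqrt T(\bar v^1,\dots,\bar v^K)$, so that $\|V^{-1}\|=O_P(1)$. Formula (3.1) is unchanged if every $\Phi_t$ is multiplied on the right by the same invertible matrix. We may therefore replace $\Phi_t$ by

$$\Psi_t=\sqrt T\Phi_tV^{-1}=\beta_t+E_t,\qquad E_t=\sqrt T(r_{1,t},\dots,r_{K,t})V^{-1}.$$

By Assumption 1, $W'\Psi_T=\beta_w'+o_P(|\beta_w|)$ and $\max_{t<T}\|E_t\|=o_P(\sqrt{N\tau_T})$. So with high probability $\Psi_t'\Psi_t\succeq\beta_t'\beta_t/4\succeq N\tau_TI/4$ for all $t<T$.

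Suppress the index $t-1$, and put $\widehat v_t=(\Psi'\Psi)^{-1}\Psi'\widehat e_t$. Since $\widehat e_t=(\Psi-E)(v_t-\bar v)+u_t-r_0$,

$$|\widehat v_t-(v_t-\bar v)|\le\frac{2(\|E\||v_t-\bar v|+|r_0|)}{\sqrt{N\tau_T}}+\frac{4|(\beta'\beta)^{-1/2}\beta'u_t|}{\sqrt{N\tau_T}}+\frac{4|E'u_t|}{N\tau_T}.$$

The first and third terms have mean square $o_P(1)$ over $t$, by Assumption 1(iii). The numerator of the second has a bounded conditional second moment, and $N\tau_T\to\infty$. Thus $T^{-1}\sum_t\widehat v_t\widehat v_t'\to^PI$, and $T\,\widehat{\mathrm{SE}}^2=|\beta_w|^2(1+o_P(1))$. ∎

### B.2 What Training Returns

All statements about the two economies hold along every admissible sequence $(S,\mu,s)$. They therefore hold uniformly in $S$ and over compact sets of $(\mu,s)$.

Put $F_t^0=F_t$ and $\eta_t^0=1$. A bar on $F$ denotes a time average. Define

$$a_b=\operatorname{round}(\bar F^b/\Delta)\quad(b\ge0),\qquad F_t^b=\Delta a_0+\eta_t^b(F_t-\Delta a_0)\quad(b\ge1),$$

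where rounding is coordinatewise. The matrix $A=(a_0,\dots,a_B)$ depends only on $(F,\eta)$. For $b\ge1$,

$$\bar F^b=\Delta a_0+\frac1T\sum_t\eta_t^b(F_t-\bar F)+\Big(\frac1T\sum_t\eta_t^b\Big)(\bar F-\Delta a_0).\tag{B.1}$$

Consequently,

$$\Delta a_0=\mathbb EF_t+\Lambda\bar v+O(\Delta),\qquad \Delta(a_b-a_0)=\Lambda\bar v^b+O_P(\Delta).\tag{B.2}$$

In the strong designs set $\pi=1$. In both economies $(NT)^{-1/2}\ll\Delta\ll\sqrt{\pi/T}$. Let $Q=\operatorname{diag}(1,\dots,1,\sqrt\pi)$.

**Lemma 1.** *In both economies, with high probability, the unique least squares parameter for data set $b=0,\dots,B$ is $\theta_b=(-S'a_b\bmod q,\ a_b)$. Both families of designs are regular.*

*Proof.* With high probability $|\widetilde\xi_{i,t}|_\infty\le T$ for all $i,t$. On this event $\Xi(x_{i,t})=\widetilde\xi_{i,t}$, and $|a'\widetilde\xi_{i,t}|\le DT^3\le R/4$ for every admissible $a$. Since $a$ is an integer vector,

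$$\theta'x=(k+S'a)'x^{(1)}+a'\widetilde\xi/R\pmod1.\tag{B.3}$$

Call $\theta$ *matched* if $k+S'a\equiv0\pmod q$. For matched $\theta$ we have $h_\theta(x_{i,t})=\Delta a'\widetilde\xi_{i,t}$.

The original returns are the case $b=0$ of

$$y^b_{i,t}=\widetilde\xi_{i,t-1}'F_t^b+\eta_t^bu_{i,t}.\tag{B.4}$$

Once the claim is proved for $b=0$, the bootstrap returns also equal (B.4) with high probability. It therefore suffices to analyze (B.4) for each $b$.

*Unmatched parameters.* Since $q$ is prime, the first term in (B.3) is uniform on the multiples of $1/q$ modulo one, independently of the second. The set $\{|\psi|\ge1/8\}$ consists of two arcs of length $1/4$. It is hit with probability at least $1/2-2/q\ge1/3$.

By Hoeffding's inequality, outside an event of probability $|\mathcal G_0|e^{-NT/72}\to0$, every unmatched $h_\theta$ has absolute value at least $\Delta R/8$ on a quarter of the sample. Its root mean square is then at least $\Delta R/16\to\infty$. That of $y^b$ is $O_P(1)$. So every unmatched network has larger loss than $h_0=0$.

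*Matched parameters.* With $\phi=\Delta a-\bar F^b$, the mean squared loss equals a constant plus

$$\phi'\widehat\Gamma\phi-2\phi'\omega,\tag{B.5}$$

where

$$\widehat\Gamma=\frac1{NT}\sum_{i,t}\widetilde\xi_{i,t-1}\widetilde\xi_{i,t-1}',\qquad \omega=\frac1{NT}\sum_{i,t}\widetilde\xi_{i,t-1}\big\{\widetilde\xi_{i,t-1}'(F_t^b-\bar F^b)+\eta_t^bu_{i,t}\big\}.$$

Gaussian tail bounds and the binomial Chernoff bound, with $N\pi\ge T^{2/5}$, give

$$\max_t\Big\|\frac1N\sum_i\widetilde\xi_{i,t}\widetilde\xi_{i,t}'-I\Big\|\to^P0.\tag{B.6}$$

Given $(F,\eta)$, the summands of $\omega$ are independent and their means add to zero. Also $\mathbb E|\widetilde\xi|^2|Q\widetilde\xi|^2=O(1)$ and $T^{-1}\sum_t|Q^{-1}F_t^b|^2=O_P(1)$. Hence $\omega=O_P((NT)^{-1/2})=o_P(\Delta)$.

Minimizing (B.5) thus means finding the integer vector nearest to $\bar F^b/\Delta+o_P(1)$ in the metric $\widehat\Gamma=I+o_P(1)$. The first coordinate of $\bar F^b/\Delta$ is an integer. Each other coordinate is normal, conditionally on $F$ when $b\ge1$, with standard deviation at least of order $\sqrt{\pi/T}/\Delta\to\infty$. Its fractional part is asymptotically uniform, so its distance from the half-integers is bounded away from zero in probability. The nearest integer vector is therefore $a_b$ with high probability. It is admissible because $|a_b|=O_P(T^{7/5})$.

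*Regularity.* Assumption 1(i) holds by construction. By (B.6), part (ii) holds with $\tau_T=\lambda_{\min}(\Lambda'\Lambda)/2\asymp\pi$. By (B.2), $r_b(x_{i,t})=\widetilde\xi_{i,t}'\phi_b$ with $|\phi_b|=O_P(\Delta)$. It follows that

$$\max_t|r_{b,t}|^2=O_P(N\Delta^2),\qquad \frac1T\sum_t(r_{b,t-1}'u_t)^2=O_P(N\Delta^2),\qquad W'r_{b,T}=O_P(\Delta/\sqrt\pi).$$

In strong designs $T\,\mathrm{SE}^2\to^d\chi_K^2$. In niche designs the portfolio average of $Z$ is $o_P(1)$, so

$$\sqrt T\,\mathrm{SE}/(\rho s)\to^P1.\tag{B.7}$$

Since $\Delta^2=o(\pi/T)$ and $N\pi\to\infty$, part (iii) follows. ∎

### B.3 What the Weights Hide

Let $C$ be a $D\times r$ integer matrix, with $r\le D$, that is computed from $A$ in polynomial time and satisfies $A'C=0$ and $\|C\|\le T^{2D}$. We will use kernel vectors given by Cramer's rule. Their entries are minors of $A$ of order less than $D$, so the norm bound holds with high probability. If the bound or a required rank condition fails, set $C=0$.

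Call the input of a procedure its *view*. The *ideal view* has the same portfolio weights and multipliers, the network parameters $\theta_b$ of Lemma 1, and

$$y_{i,t}=\xi_{i,t-1}'F_t+u_{i,t},\qquad x^{(2)}=Sx^{(1)}+\xi/R+\varepsilon^\circ+CU\pmod1.\tag{B.8}$$

Here, independently for each $(i,t)$, $U$ is uniform on $[0,1)^r$ and $\varepsilon^\circ\sim\mathcal N(0,T^{-12}I-\varsigma^2CC')$. This covariance matrix is positive semidefinite by the bound on $\|C\|$.

**Lemma 2.** *Let $S$ be uniform and suppose Assumption 2 holds. Every bounded polynomial-time function of the view and of $(\mu,s,v,\xi)$ has the same expectation, up to $o(1)$, under the real and ideal views. In the ideal view, the conditional law of $x_{i,t}$ depends on $\xi_{i,t}$ only modulo the column space of $C$.*

*Proof.* By Lemma 1 we may replace the trained parameters by $\theta_b$, and $\Xi(x)$ by $\widetilde\xi$.

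Next replace $\widetilde\xi$ by $\xi$ in the returns only. Conditionally on everything except $u$, this shifts a standard normal vector by a vector of length

$$T^{-2}\Big\{\sum_{i,t}(\varepsilon_{i,t-1}'F_t)^2\Big\}^{1/2}=O_P(T^{-1/2}).$$

The cost in total variation is $o(1)$. Call the result the modified view.

Now take one pair $(\mathbf a,\ell)\in\mathbb Z_q^n\times[0,1)^r$ for each $(i,t)$. Either $\ell=S_1\mathbf a/q+\varsigma\epsilon\bmod1$, with a common uniform $S_1\in\mathbb Z_q^{r\times n}$ and $\epsilon\sim\mathcal N(0,I_r)$, or $\ell$ is uniform. Changing one coordinate of $\ell$ at a time shows that Assumption 2 makes these cases indistinguishable.

A simulator draws $(v,\eta,\xi,u)$ and a uniform $S_0\in\mathbb Z_q^{D\times n}$. It computes $F$, $A$, $C$, the portfolio weights and the returns in (B.8). It then sets

$$x^{(1)}=\mathbf a/q,\qquad x^{(2)}=S_0x^{(1)}+C\ell+\xi/R+\varepsilon^\circ\bmod1,\qquad \theta_b=(-S_0'a_b\bmod q,\ a_b).$$

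If $\ell$ is uniform, this is the ideal view. Otherwise put $S=S_0+CS_1\bmod q$. This matrix is uniform and independent of the latent variables, and $S'a_b\equiv S_0'a_b$ because $C'a_b=0$. Moreover $\varsigma C\epsilon+\varepsilon^\circ\sim\mathcal N(0,T^{-12}I)$, which is the law of $T^{-2}\varepsilon/R$. So the simulator produces the modified view. This proves the first claim.

For the second, adding $C\gamma$ to $\xi$ has the same effect on $x^{(2)}$ as adding $\gamma/R$ to $U$. Since $C$ is an integer matrix, only $U$ modulo one matters, and its law is invariant under shifts. ∎

### B.4 Proof of Theorem 2

Regularity is in Lemma 1. By (B.2), the column space of $A$ is spanned by

$$\Delta a_0=(1,0')'+o_P(1),\qquad \sqrt T\Delta(a_b-a_0)=(0,\sqrt T\bar v^{b\prime})'+o_P(1).$$

So $A$ has rank $B+1$ with high probability, and the projection onto its column space is $P_A=\operatorname{diag}(1,\Pi)+o_P(1)$. Hence $H=H^\circ+o_P(1)$, where $H^\circ=|(I-P_A)\xi_{1,T}|^2$.

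Let the $K-B$ columns of $C$ span $\ker A'$. No observed return involves $\xi_{1,T}$. By Lemma 2, the ideal view therefore depends on it only through $P_A\xi_{1,T}$. Since $\xi_{1,T}$ is standard normal and independent of $A$, outside an event of vanishing probability $H^\circ$ is $\chi^2_{K-B}$ and independent of the ideal view. Applying Lemma 2 to $1\{\widehat\sigma\le c_1,H^\circ\le c_2\}$ and to $1\{\widehat\sigma\le c_1\}$ gives the displayed limit.

Suppose an estimate were ratio-consistent along every sequence $S$. It would then be so under uniform $S$. Let $\widehat\sigma$ be $T$ times its square. Since $T\,\mathrm{SE}^2\ge H$, we would have $P(\widehat\sigma\le1,H>2)\to0$. But by the first part this probability tends to $P(\chi_K^2\le1)P(\chi_{K-B}^2>2)>0$. ∎

### B.5 Student's Problem

The next lemma is a form of the classical minimax property of invariant procedures (Kiefer, 1957). We need a bounded loss and a compactly supported prior, so we prove it directly.

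**Lemma 3.** *Let $X\sim\mathcal N(\mu,s^2)$ and $Y\sim\mathcal N(0,s^2I_B)$ be independent, with $B\ge0$, and let $\kappa<\kappa_B$. There are constants $M,\lambda>0$ and a prior with compact support in $\mathbb R\times(0,\infty)$ such that every randomized interval $J(X,Y)$ has $\mathbb E\mathcal L\ge\kappa$, where*

$$\mathcal L=\min\Big\{\frac{|J|}{2c_\alpha s},M\Big\}+\lambda\big(1-\alpha-1\{\mu\in J\}\big).$$

*For $\kappa<1$, the same holds with a prior under which $s=1$.*

*Proof.* Choose $\delta>0$ with $\kappa^*:=\kappa_{B+\delta}>\kappa$. For $B\ge1$ this is possible by continuity. The case $B=0$ is justified below.

Let $s^{-2}\sim\chi_\delta^2$, and independently let $\mu$ be uniform on $[-m,m]$. Write $X=\mu+s\epsilon$. The law of $(X,s,\epsilon,Y)$ is within total variation $\mathbb E\min\{1,s|\epsilon|/(2m)\}$ of the law under which $X$ is uniform on $[-m,m]$ and independent of $(s,\epsilon,Y)$. This distance vanishes as $m\to\infty$. We work under the second law.

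Put $Y_+=(1+|Y|^2)^{1/2}$ and $\chi=Y_+/s$. By gamma conjugacy, $\chi^2\sim\chi^2_{B+\delta}$ independently of $(X,Y,\epsilon)$. Also $\mu=X-Y_+\epsilon/\chi$, and $\epsilon/\chi$ has a symmetric unimodal density. Given $(X,Y)$, an interval of length $2\ell Y_+$ therefore covers $\mu$ with probability at most

$$G(\ell)=P(|\epsilon|\le\ell\chi),$$

and it has $|J|/(2c_\alpha s)=\ell\chi/c_\alpha$.

The function $G$ is concave. Define $\ell^*$ by $G(\ell^*)=1-\alpha$, so that $\kappa^*=\ell^*\mathbb E\chi/c_\alpha$. With $\lambda=\mathbb E\chi/(c_\alpha G'(\ell^*))$, the convex function

$$\ell\mapsto\ell\,\mathbb E\chi/c_\alpha+\lambda(1-\alpha-G(\ell))$$

has minimum $\kappa^*$, attained at $\ell^*$.

To account for truncation, let $\ell_1=c_\alpha(\kappa^*+\lambda)/\mathbb E\chi$ and $d_M=\mathbb E(\ell_1\chi/c_\alpha-M)_+$. For $\ell\le\ell_1$, truncation lowers the conditional risk by at most $d_M$. For $\ell>\ell_1$, the first term of the risk is at least $\kappa^*+\lambda-d_M$ and the second is at least $-\lambda$. Thus $\mathbb E\mathcal L\ge\kappa^*-d_M$.

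Fix $M$ so that this exceeds $\kappa$. Since $\mathcal L$ is bounded, we can take $m$ large and restrict $s$ to a large compact interval while keeping $\mathbb E\mathcal L\ge\kappa$.

For $B=0$ we need $\kappa_\delta\to\infty$ as $\delta\to0$. We have $\mathbb E\chi_\delta\asymp\delta$ and

$$P(\chi_\delta\le\delta^2)\ge e^{-\delta^4/2}(\delta^4/2)^{\delta/2}/\Gamma(1+\delta/2)\to1.$$

If $\kappa_\delta$ stayed bounded along a sequence, then $\ell^*=O(1/\delta)$ and $G(\ell^*)\to0$, a contradiction.

The last claim follows from the same argument with $s=Y_+=\chi=1$ and $\kappa^*=1$. ∎

### B.6 Proof of Theorem 3

Theorem 1 gives the upper bounds. Let $B<K$, and let $I$ be a $B$-procedure valid on all niche designs. Fix $\kappa<\kappa_B$ and $\epsilon_0>0$. Take $M$, $\lambda$ and the prior for $(\mu,s)$ from Lemma 3, and draw $S$ uniformly. The subscript $<$ denotes the first $K$ coordinates of a vector.

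*Step 1: the hidden direction.* Let $\vartheta\in\mathbb R^K$ be supported on its first $B+1$ coordinates and solve

$$a_{b,<}'\vartheta=a_{b,D}/\sqrt\pi,\qquad b=0,\dots,B.$$

This is where $B<K$ is used. By (B.2) and $\Delta=o(\sqrt{\pi/T})$, the system is equivalent to

$$\vartheta_1+\sum_{j=1}^BO_P(T^{-1/2})\,\vartheta_{j+1}=O_P(T^{-1/2}),$$

$$\sum_{j=1}^B\big(\sqrt T\bar v_j^b+o_P(1)\big)\vartheta_{j+1}=s\sqrt T\bar v_K^b+o_P(1),\qquad b=1,\dots,B.$$

So it has a unique solution with high probability. Moreover $\vartheta_1=O_P(T^{-1/2})$, and $|\vartheta|/s$ has a limit law that does not depend on $(\rho,\mu,s)$. We can therefore fix $\rho$ so small that the event

$$\mathcal E=\{\rho^2(s^2+|\vartheta|^2)\le1/40\}$$

has probability at least $1-\epsilon_0-o(1)$. Let $C$ be the integer vector proportional to $(-\vartheta',\pi^{-1/2})'$ given by Cramer's rule. Then $A'C=0$.

*Step 2: the niche is invisible in the sample.* Modulo $C$, the vector $\xi$ equals $((Z+\iota\vartheta)',0)'$. The corresponding ideal return is

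$$(Z+\iota\vartheta)'F_{t,<}+(u+\iota m_t),\qquad m_t=\rho\zeta_t-\vartheta'F_{t,<}.$$

By Lemma 2, the ideal observation $(x_{i,t-1},y_{i,t})$ thus depends on $(Z,\iota,u)$ only through $(Z+\iota\vartheta,\ u+\iota m_t)$. Given $(F,\eta)$, these vectors are independent across $(i,t)$, with laws

$$(1-\pi)\,\mathcal N(0,I)+\pi\,\mathcal N\big((\vartheta',m_t)',I\big).$$

The $\chi^2$ divergence of this mixture from $\mathcal N(0,I)$ is $\pi^2(e^{|\vartheta|^2+m_t^2}-1)$.

On $\mathcal E$, we have $|m_t|\le|v_t|/\sqrt{40}+o_P(1)$ uniformly in $t$. With high probability $\max_t|v_t|^2\le3\log T$, so on $\mathcal E$ we may assume $\max_tm_t^2\le\frac1{10}\log T$. The total Kullback–Leibler divergence is then at most

$$NT\pi^2\,e^{1/(40\rho^2)}\,T^{1/10}=O(T^{-1/10}).$$

Define the *null view* as the ideal view with $\iota_{i,t}=0$ for all $t<T$, leaving $A$ and date $T$ unchanged. By Pinsker's inequality, the ideal and null views are within total variation $\epsilon_0+o(1)$, jointly with $(\mu,s)$ and the date-$T$ exposures.

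*Step 3: reduction to Student's problem.* The null view involves $\zeta=(\zeta_1,\dots,\zeta_T)'$ only through $A$. By (B.1), $A$ involves $\zeta$ only through

$$X=T^{-1/2}\sum_t\zeta_t,\qquad Y=\Omega'\zeta,$$

where the columns of $\Omega$ are an orthonormal basis for the span of the $B$ demeaned multiplier vectors. Given $(\mu,s)$ and $\eta$, the pair $(X,Y)$ has exactly the law in Lemma 3. All other random inputs of the null view are independent of $(\mu,s,X,Y)$.

Let $\bar Z_1$ be the portfolio average of the first coordinate of $Z_{i,T}$. Let $I^+$ be $I$ widened by $1/T$ at each end, and set

$$J=\sqrt T\,(I^+-\bar Z_1)/\rho.$$

Under the null view, $J$ is a randomized function of $(X,Y)$, so $\mathbb E\mathcal L\ge\kappa$. The range of $\mathcal L$ has length at most $M+\lambda$. By Step 2 and Lemma 2, under the real view,

$$\liminf_T\mathbb E\mathcal L\ge\kappa-(M+\lambda)\epsilon_0.\tag{B.9}$$

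*Step 4: from loss to length.* In the real economy $z=\bar Z_1+\rho\mu/\sqrt T+O_P(T^{-2})$. So with high probability $z\in I$ implies $\mu\in J$. Validity along every sequence of parameters gives validity on average over the prior, and hence $\liminf_TP(\mu\in J)\ge1-\alpha$. By (B.9),

$$\liminf_T\mathbb E\min\Big\{\frac{|J|}{2c_\alpha s},M\Big\}\ge\kappa-(M+\lambda)\epsilon_0.$$

By (B.7), $|J|/s=(1+o_P(1))|I|/\mathrm{SE}+o(1)$. For each $T$, choose $(S,\mu,s)$ at which the conditional expectation is at least its average. The resulting niche design has $\mathrm{Len}(I,\mathcal D)\ge\kappa-(M+\lambda)\epsilon_0$. Let $\epsilon_0\to0$ and then $\kappa\uparrow\kappa_B$.

Finally, let $B\ge K$ and take $\rho=s=1$. Then $X$ is sufficient for $\mu$ in the real economy, so $J$ is a randomized function of $X$. The last claim of Lemma 3 and Step 4 give the lower bound one. ∎

### B.7 Proof of Proposition 1

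Fix $b$ and condition on $(F,\eta)$. Let $L$ be the mean squared loss for the data (B.4). Put $h^\circ=\Xi'\bar F^b$ and $d_t(x)=\Xi(x)'(F_t^b-\bar F^b)$, so that $\sum_td_t(x)=0$. By (B.5), $L(h_{\theta_b})-L(h^\circ)=O_P(\Delta^2)$. It remains to bound $L(h^\circ)-\inf_{\mathcal G}L$.

Let $M_T=\log^2T$ and $\mathcal X=\{x:\max_t|d_t(x)|\le M_T\}$. We have

$$\max_{i,t}|Q\widetilde\xi_{i,t}|=O_P(\sqrt{\log T}),\qquad \max_t|Q^{-1}F_t^b|=O_P(\log T).$$

So with high probability all sample points lie in $\mathcal X$ and $\max_t|\eta_t^b|\le M_T$. On that event, $NT\{L(h^\circ)-L(h^\circ+f)\}$ equals

$$\mathcal S(f)=\sum_{i,t}1_{\mathcal X}\big\{2(d_t+\eta_t^bu_{i,t})f-f^2\big\},$$

with the functions evaluated at $x_{i,t-1}$.

Let $\gamma=1/(4M_T^2)$. Integrating out $u$ and applying the arithmetic–geometric mean inequality over $t$ gives

$$\mathbb Ee^{\gamma\mathcal S(f)}\le\Big(\mathbb E_x\frac1T\sum_te^{1_{\mathcal X}(2\gamma d_tf-\gamma f^2/2)}\Big)^{NT}\le1.$$

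The last step is Hoeffding's lemma, which gives $T^{-1}\sum_te^{2\gamma d_tf}\le e^{2\gamma^2M_T^2f^2}=e^{\gamma f^2/2}$ on $\mathcal X$.

A union bound over a $T^{-3}$-net of $\mathcal G$ shows that no element of the net improves on $h^\circ$ by more than $O_P((1+\mathcal H)M_T^2/(NT))$. If $L(h)\le L(h^\circ)=O_P(1)$, moving $h$ to the net changes its loss by $O_P(T^{-3})$. Since $NT=T^3$, the result follows. ∎

### B.8 Proof of Proposition 2

For the first claim, use (3.1) with the basis consisting of $\widehat g$ and $\widehat g^{*b}-\widehat g$ for $b\le K-1$. Let $\bar f=\lambda_f+\bar v$, so that $\widehat g=g_\beta'\bar f+r_0$. The central limit theorem gives $1/|\bar f|=O_P(\sqrt T)$ uniformly in $\lambda_f$. Rescale the first basis function by $1/|\bar f|$ and the others by $\sqrt T$. The proof of Theorem 1(ii) then applies with

$$V=(\bar f/|\bar f|,\ \sqrt T\bar v^1,\dots,\sqrt T\bar v^{K-1}).$$

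Its inverse is $O_P(1)$ because, given the factors, the last $K-1$ columns are independent normal vectors with covariance tending to $I$.

For $B<K-1$, Theorem 1(i) gives the upper bound. For the lower bound, take the niche design with $K-1$ factors and replace the first coordinate of $F_t$ by $1+\rho v_{t,0}$, where $v_{t,0}$ is a new standard normal factor. Now $\Lambda$ is $K\times K$ and invertible, so $g=g_\beta'\Lambda^{-1}\mathbb EF_t$.

In Lemma 1, the first coordinate is now handled like the others. Lemma 2 is unchanged, and (B.7) still holds. In Step 1 of Section B.6, the equations for $b\ge1$ gain a term $O_P(1)\vartheta_1$. The limiting system remains block triangular with the same solution, and $\vartheta_1=O_P(T^{-1/2})$. In Step 2, $m_t$ gains the term $-\rho\vartheta_1v_{t,0}$, which is $o_P(1)$ uniformly in $t$. Steps 3 and 4 apply as written. ∎
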